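# The price of a priori optimization for the probabilistic maximum independent set problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Each vertex of a known graph of order $n$ is present independently with a given probability. An independent set is chosen in advance, with no limit on computing time, and a fast modification strategy must then adapt it to the present subgraph. We compare the result with reoptimization, that is, with the expected independence number of that subgraph.

We give a randomized strategy running in nearly linear time which, from a suitable (not necessarily maximal) a priori solution, always comes within a factor $(1+o(1))\ln n/\ln\ln n$ of reoptimization. A deterministic linear-time strategy comes within $O(\log n)$. The five strategies of Murat and Paschos can lose $\Omega(n^{1/3})$.

Our bound holds for every unweighted hereditary problem. It is optimal, leading constant included, when feasibility is given by an oracle. For graphs we prove two lower bounds, assuming that the absence of a $k$-clique cannot be certified by nondeterministic circuits of size $O_k(N^c)$ with $c$ independent of $k$. No polynomial-time strategy achieves a factor $(\log n)^{1-\varepsilon}$. For a constant presence probability $p$, none improves by a constant on the ratio $p$ guaranteed by simply deleting the absent vertices.

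**Keywords:** a priori optimization, reoptimization, independent set, hereditary system, complexity.

## 1 Introduction

A priori optimization [4] deals with problems that must be solved repeatedly on random sub-instances of one known instance. Instead of solving each of them anew, one invests in a single solution of the whole instance and repairs it quickly when the data are revealed. The basic question about this method is how much it loses against reoptimization.

Murat and Paschos [11] applied the method to maximum independent set. They made the repair algorithm, or *modification strategy*, part of the definition of the problem, and studied five such strategies. Their approximation ratios compare an a priori solution with the best a priori solution for the same strategy. Here we let the strategy vary and compare it with reoptimization. We work in a setting that includes independent sets.

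**Definition 1.** A *hereditary system* on $V=\{v_1,\dots,v_n\}$ is a family $\mathcal F$ of *feasible* subsets of $V$ that contains all singletons and is closed under taking subsets. Each $v\in V$ has a probability $p_v\in(0,1]$, and the *present set* $I$ contains each $v$ independently with probability $p_v$.

A *modification strategy* $\mathtt U$ is a possibly randomized algorithm which receives the instance, an *a priori solution* $S\in\mathcal F$ and the set $I$, and returns a feasible subset of $I$. The *functional* $E^{\mathtt U}_S$ is the expected size of its output.

Let $\alpha(I)$ be the largest size of a feasible subset of $I$. The *reoptimization value* and the *price* of $\mathtt U$ on the instance are

$$R=\mathbb E\,\alpha(I),\qquad \rho(\mathtt U)=\frac{R}{\max_{S\in\mathcal F}E^{\mathtt U}_S}.$$

The probabilistic maximum independent set problem (PIS) is the case where $\mathcal F$ consists of the independent sets of a graph $G=(V,E)$.

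**Remark 1.** The price measures the best a priori solution, however long it takes to find. Only the modification has to be fast. Some such asymmetry is necessary: if all probabilities equal 1, a polynomial-time method for both phases would approximate maximum independent set, and this is NP-hard within $n^{1-\varepsilon}$ [9, 16]. Also, $S$ need not be maximal. This is allowed by the general definition of [11], although that paper goes on to consider maximal sets. We treat maximal sets separately in section 4.4.

One might expect the factor $n^{1-\varepsilon}$ to persist. There are exponentially many present sets, and when the probabilities are small, $S$ usually has no vertex in common with $I$. We show that it does not persist. The absent vertices of $S$ are useful provided they are not deleted too early, because they prevent a greedy completion from making bad choices. Our results are as follows.

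- Deleting each absent vertex only when a greedy scan reaches it gives a deterministic linear-time strategy $\mathtt{U6}$ of price $O(\log n)$. A randomized variant $\mathtt{U7}$ has price at most $(1+o(1))\ln n/\ln\ln n$. Both bounds hold for all hereditary systems and all probabilities. In graphs, $n$ can be replaced by the chromatic number, and hence by the maximum degree plus one (theorem 2).
- For hereditary systems given by a membership oracle, the bound for $\mathtt{U7}$ is asymptotically exact. This holds unconditionally, even if the a priori solution is replaced by an arbitrary string of length $2^{n^{o(1)}}$ and $2^{n^{o(1)}}$ queries are allowed (theorem 3).
- In graphs, under a non-uniform nondeterministic form of $\mathrm{FPT}\ne\mathrm W[1]$ (hypothesis H in section 5.2), the best worst-case price of a polynomial-time strategy is $(\log n)^{1-o(1)}$. Under the same hypothesis, when all probabilities equal a rational constant $p$, the best worst-case price is $1/p$, which plain deletion already achieves (theorem 4).

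We know of no earlier polylogarithmic bound on the price of a polynomial-time strategy in general graphs. The closest results concern online selection. For hereditary systems and 0–1 values, Rubinstein [12] proved a prophet inequality with ratio $O(\log n)$. Zhang [15] improved it to $O(\log n/\log\log n)$, which matches the example of [3]. These results bound the cost of not knowing the future and place no limit on computation: Rubinstein's rule evaluates probabilities involving the optimum, and Zhang analyzes the optimal online policy. They do not bound the price, since a modification strategy with unlimited time would simply reoptimize. Like Zhang's proof, ours uses an exponential moment of the optimum.

The idea of starting from a sample of a Gibbs distribution and replacing its coordinates one at a time by real data is the *simulate-then-replace* scheme of Aminian, Niazadeh and Nuti [1]. Theorem 1 below is a variant of it. They compare with a fractional benchmark, for which the loss in general hereditary systems is $\Theta(\sqrt n)$. What is new here is the comparison with $R$, the slowed deletion which gains the factor $\ln\ln n$, and the lower bounds for arbitrary strategies. The tools used for the lower bounds are credited in section 5.

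In the sequel, $\Gamma(v)$ is the set of neighbors of $v$, $G[I]$ is the subgraph induced by $I$, and $\chi(G)$ and $\Delta_G$ are the chromatic number and the maximum degree. We write $p(A)=\sum_{v\in A}p_v$ and $P=p(V)$. We assume $n\ge2$.

## 2 The modification strategies and a preliminary result

We denote by GREEDY the algorithm which repeatedly selects a vertex of minimum degree and deletes it together with its neighbors.

### 2.1 Strategies U1 to U5

These are the strategies of [11]. Strategy $\mathtt{U1}$ returns $S\cap I$. The other four add vertices to this set. Let $G'$ be the subgraph induced by the present vertices that are neither in $S\cap I$ nor adjacent to it.

- $\mathtt{U2}$ runs GREEDY on $G'$.
- $\mathtt{U3}$ does the same, but sorts the vertices by degree only once.
- $\mathtt{U4}$ adds the isolated vertices of $G'$.
- $\mathtt{U5}$ adds the isolated vertices of $G[I]$.

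All five begin by discarding $S\setminus I$.

### 2.2 Strategy U6

Number the elements so that $p_{v_1}\le\dots\le p_{v_n}$. For $\theta\ge1$, consider the following procedure.

```
BEGIN (*SWEEP(S, I, θ)*)
    Y ← S;
    FOR i ← 1 TO n DO
        IF v_i ∈ I THEN
            IF Y ∪ {v_i} is feasible THEN Y ← Y ∪ {v_i} FI
        ELSE
            with probability 1/θ, Y ← Y \ {v_i}
        FI
    OD;
    OUTPUT Y ∩ I;
END. (*SWEEP*)
```

The set $Y$ is always feasible, and a present element never leaves it. In particular, the output contains $S\cap I$.

Strategy $\mathtt{U6}$ is SWEEP with $\theta=1$. It is deterministic and makes at most $n$ feasibility tests. In a graph it takes time $O(n+|E|)$, the order having been prepared in advance.

### 2.3 Strategy U7

Strategy $\mathtt{U7}$ runs SWEEP$(S,I,\theta)$ for every power of two $\theta$ with $1\le\theta\le\log_2n$, and returns the largest output. Its running time is $O(\log\log n)$ times that of $\mathtt{U6}$.

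### 2.4 A lower bound for the functionals

Let $W=\{v:p_v\le1/2\}$. For $v\in W$ put $\lambda_v=p_v/(1-p_v)$, so that $p_v\le\lambda_v\le2p_v$. For $\theta>0$, define a distribution on the feasible subsets $F$ of $W$ by

$$\mu_\theta(F)=\frac1{Z(\theta)}\prod_{v\in F}\theta\lambda_v,\qquad Z(\theta)=\sum_{F\in\mathcal F,\ F\subseteq W}\ \prod_{v\in F}\theta\lambda_v .$$

Let $m(\theta)$ be the mean of $|F|$ under $\mu_\theta$.

**Theorem 1.** *Let $\theta\ge1$, and draw $S$ from $\mu_\theta$ independently of $I$. While SWEEP$(S,I,\theta)$ scans $W$, the set $Y$ has law $\mu_\theta$ after every step. The expected size of the output is at least $m(\theta)/\theta$.*

**Proof.** The elements of $W$ are scanned first. Consider the step of $v\in W$, and suppose that $Y$ has law $\mu_\theta$ before it. The presence of $v$ and the coin of this step are independent of $Y$.

Let $F\subseteq W\setminus\{v\}$ be feasible. If $F\cup\{v\}$ is infeasible, the step neither enters nor leaves the state $F$. Otherwise, it moves from $F$ to $F\cup\{v\}$ with probability $p_v$, and in the other direction with probability $(1-p_v)/\theta$. Since

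$$\mu_\theta(F)\,p_v=\mu_\theta(F\cup\{v\})\,\frac{1-p_v}{\theta},\tag{1}$$

the law is preserved.

Let $x_v=\Pr_{F\sim\mu_\theta}[v\in F]$. The element $v$ is output if it is present and is either already in $Y$ or added at its step. The first case has probability $p_vx_v$. Summing (1) over $F$ shows that the second has probability $(1-p_v)x_v/\theta$. The total is at least $x_v/\theta$, and $\sum_v x_v=m(\theta)$. ∎

## 3 The prices of U1 to U5

**Proposition 1.** *There are graphs of arbitrarily large order $n$ on which each of $\mathtt{U1},\dots,\mathtt{U5}$ has price $\Omega(n^{1/3})$.*

**Proof.** Let $k\ge2$, and let $B$ be a disjoint union of $k$ cliques of order $k^2$, all of whose vertices have probability $k^{-2}$. Add a vertex $x$ and a clique $C$ of order $k^3$, all with probability 1. Join every vertex of $B$ to $x$ and to all of $C$. Then $n=2k^3+1$, the independence number is $k$, and $R\ge(1-1/e)k$.

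For any $S$, the set $S\cap I$ meets $B$ with probability at most $1/k$. Suppose that it does not. We claim that no vertex of $B$ is output.

No vertex of $B$ is isolated in $G[I]$, which settles $\mathtt{U5}$. If $S\cap I\neq\emptyset$, then $G'$ contains no vertex of $B$. If $S\cap I=\emptyset$, then $G'=G[I]$ and $x$ is its unique vertex of minimum degree. So $\mathtt{U2}$ and $\mathtt{U3}$ select $x$ first, while $\mathtt{U4}$ adds no vertex of $B$. This proves the claim.

The output then has at most two vertices. Hence every functional is at most 3. ∎

The order of the scan is not what distinguishes $\mathtt{U6}$. Remove $x$ from this example, give the vertices of $C$ probability $k^{-2}$, and number them first. Discarding $S\setminus I$ and then scanning in the order of $\mathtt{U6}$ gives expected size at most $1+k(1/k+e^{-k})\le3$, for every $S$.

## 4 The prices of U6 and U7

### 4.1 Bounds for $Z(\theta)$

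**Lemma 1.** *Let $R_W=\mathbb E\,\alpha(I\cap W)$. For $0<t\le\theta$,*

$$R_W\ln(1+\theta)\le\ln Z(\theta),\tag{2}$$

$$\ln Z(\theta)\le\ln Z(t)+m(\theta)\ln(\theta/t),\tag{3}$$

$$\ln Z(t)\le2tP.\tag{4}$$

**Proof.** Since $\lambda_v\ge p_v$, and since all subsets of a largest feasible subset of $I\cap W$ are feasible,

$$Z(\theta)\ \ge\ \mathbb E\sum_{F\in\mathcal F,\ F\subseteq I\cap W}\theta^{|F|}\ \ge\ \mathbb E\,(1+\theta)^{\alpha(I\cap W)}\ \ge\ (1+\theta)^{R_W}.$$

The last step is Jensen's inequality. The same inequality gives

$$Z(t)/Z(\theta)=\mathbb E_{F\sim\mu_\theta}(t/\theta)^{|F|}\ge(t/\theta)^{m(\theta)},$$

which is (3). Finally, $Z(t)\le\prod_{v\in W}(1+t\lambda_v)\le e^{2tP}$. ∎

### 4.2 Approximating reoptimization

**Theorem 2.** *Consider any hereditary system with any probabilities, and let $D\in[1,n]$ satisfy $P\le DR$. Then*

$$\rho(\mathtt{U6})\le2\log_2D+9,\qquad \rho(\mathtt{U7})\le(1+o(1))\frac{\ln D}{\ln\ln D},$$

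*where $o(1)$ depends only on $D$ and tends to zero as $D\to\infty$. One may always take $D=n$. For PIS one may take $D=\chi(G)$ or $D=\Delta_G+1$.*

**Proof.** The values of $D$ are admissible because $R\ge\max_vp_v\ge P/n$, and because $\alpha(I)\ge|I|/\chi(G)$ in a graph.

Let $\mathtt U$ be either strategy. Put $M=\max_SE^{\mathtt U}_S$ and $g=R/M$. Note that $0<M\le P$.

Take for $S$ a largest feasible subset of $V\setminus W$. The output contains $S\cap I$, so $M\ge\alpha(V\setminus W)/2$. By heredity, $\alpha(I)\le\alpha(I\cap W)+\alpha(V\setminus W)$. Therefore

$$R\le R_W+2M.\tag{5}$$

By theorem 1, $m(\theta)\le\theta M$ for every value $\theta$ used by $\mathtt U$. Apply (3) and (4) with $\theta=1$ and $t=M/(2P)$:

$$\ln Z(1)\le M+M\ln(2P/M)\le M\bigl(1+\ln(2gD)\bigr).$$

If $\theta=2^j$ is used by $\mathtt U$, apply (3) to each pair $(2^{i-1},2^i)$ with $1\le i\le j$:

$$\ln Z(\theta)\le\ln Z(1)+\sum_{i=1}^j2^iM\ln2=\ln Z(1)+2(\theta-1)M\ln2 .$$

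Combining these bounds with (2) and (5), we obtain

$$(g-2)\ln(1+\theta)\le1+\ln(2gD)+2(\theta-1)\ln2.\tag{6}$$

For $\theta=1$, this gives $g\le4.5+\log_2g+\log_2D$. If $g\ge4$, then $\log_2g\le g/2$. So in all cases $g\le2\log_2D+9$, for both strategies.

For $\mathtt{U7}$ and large $D$, take for $\theta$ the largest power of two not exceeding $\ln D/\ln\ln D$. This value is used by the strategy, since $D\le n$. Then $\ln(1+\theta)=(1+o(1))\ln\ln D$. By the bound just proved, the right-hand side of (6) is $(1+o(1))\ln D$. The theorem follows. ∎

The proof also says where to find the a priori solution. One of the following achieves the bound in expectation: a sample from one of the distributions $\mu_\theta$, or a largest feasible subset of $V\setminus W$.

The theorem covers, for example, set packing and the maximum induced forest and induced planar subgraph problems. Both strategies are polynomial whenever feasibility can be tested in polynomial time.

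### 4.3 Using the previous output as a priori solution

In the long run, the a priori computation can be omitted.

**Corollary 1.** *Suppose that all probabilities are at most $1/2$. Let $I_1,I_2,\dots$ be independent present sets, let $S_0$ be any feasible set, and let $S_j$ be the output of $\mathtt{U6}$ on $S_{j-1}$ and $I_j$. Then, with $D$ as in theorem 2,*

$$\lim_{j\to\infty}\mathbb E|S_j|\ge\frac{R}{2\log_2D+9}.$$

**Proof.** Here $W=V$, and the final set $Y$ is contained in $I_j$. So $\mu_1$ is stationary for the Markov chain $(S_j)$, by theorem 1. Every state, including $\emptyset$, moves to $\emptyset$ with positive probability. Hence the chain converges to $\mu_1$, and $\mathbb E|S_j|\to m(1)\le P$. Inequality (6) for $\theta=1$ holds with $m(1)$ in place of $M$, by the same proof. ∎

We make no claim about the speed of convergence.

### 4.4 Using maximal a priori solutions

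If $S$ is required to be maximal, a different strategy still has polylogarithmic price in graphs. It uses the container procedure of Kleitman and Winston [10].

Strategy $\mathtt{U8}$ starts with $A=V$. While $A\neq\emptyset$, it picks the first vertex $v\in A$ maximizing $p(\Gamma(v)\cap A)$. It removes $v$ from $A$, and if $v\in S$ it also removes $\Gamma(v)$. It returns the largest among $S\cap I$ and the sets GREEDY$(G[A\cap I])$, over all the sets $A$ encountered.

**Proposition 2.** *Every instance of PIS has a maximal independent set $S$ with $R=O(\log^2n)\,E^{\mathtt{U8}}_S$.*

**Proof.** Let $M$ be the largest functional of a maximal set. Then $p(S)\le M$ for every maximal $S$. In any graph, GREEDY finds at least $\sum_u1/(1+\deg u)$ vertices [14]. By Jensen's inequality, every set $A$ encountered, with its picked vertex $v$, therefore satisfies

$$M\ge\frac{p(A)}{1+p(\Gamma(v)\cap A)}.\tag{7}$$

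If $P\le2M$ we are done, since $R\le P$. Otherwise (7) with $A=V$ gives $M>2M/(1+2M)$, so $M>1/2$.

For a maximal $S$, stop the procedure as soon as $p(A)\le2M$, and let $T$ be the set of vertices of $S$ picked until then. Before the stop, (7) gives $p(\Gamma(v)\cap A)\ge p(A)/(2M)$. So each vertex of $T$ multiplies $p(A)$ by at most $1-1/(2M)$, and $|T|\le t:=1+2M\ln n$.

The final set $A$ is determined by $T$. Moreover, $S\subseteq T\cup A$ and $p(T\cup A)\le3M$. Every independent set therefore lies in one of at most $(n+1)^t$ sets $C$ with $p(C)\le3M$. Since $\mathbb E\,e^{|I\cap C|}\le e^{(e-1)p(C)}$,

$$e^R\le\mathbb E\,e^{\alpha(I)}\le(n+1)^te^{6M}.$$

Taking logarithms gives $R=O(M\log^2n)$. ∎

## 5 The price of an arbitrary strategy

### 5.1 In hereditary systems

We now allow much more than definition 1. In an *oracle scheme*, the a priori phase examines $\mathcal F$ without restriction and writes a string. The modification phase reads this string and $I$, asks whether sets of its choice are feasible, and returns a feasible subset of $I$. It may be randomized, and only its queries are counted. Strategy $\mathtt{U7}$ is such a scheme, with $n$ bits and $O(n\log\log n)$ queries.

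**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and let $n$ be large. Consider an oracle scheme whose string length and number of queries are at most $2^{n^{\varepsilon/4}}$. There is a hereditary system on $n$ elements, with all probabilities equal to $1/\ln n$, on which $R$ is at least*

$$(1-\varepsilon)\frac{\ln n}{\ln\ln n}$$

*times the expected size of the output.*

To deal with the string we run the scheme many times, as in multi-instance arguments in cryptography (see [6]).

**Proof.** Put $L=2\lceil2^{n^{\varepsilon/4}}\rceil$. There are at most $2^L$ strings. Counting the output as a last query, a run makes at most $L$ queries. Let

$$p=\frac1{\ln n},\quad K=\lceil n^{\varepsilon/2}\rceil,\quad s=\lfloor n/K\rfloor,\quad T=\lceil(3/p)^K\rceil,\quad r=\Bigl\lceil\frac{\ln T+K}{\ln s}\Bigr\rceil .$$

Thus

$$Ts^{-r}\le e^{-K},\qquad r=(1+o(1))\frac{K\ln\ln n}{(1-\varepsilon/2)\ln n}.$$

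Fix $K$ disjoint blocks of $s$ elements. Draw $A_1,\dots,A_T$ independently, each consisting of one uniform element from each block. Let $\mathcal F$ consist of all sets of size at most $r$ and all subsets of the $A_j$.

*Reoptimization.* With probability $1-o(1)$, every block has at least $ps/2$ present elements. Given such an $I$, some $A_j$ is contained in $I$ with probability at least $1-\exp(-(3/2)^K)$. So the mean of $R$ over $\mathcal F$ is $(1-o(1))K$. As $R\le K$, we have $R=(1-o(1))K$ for all but an $o(1)$ fraction of the systems.

*The scheme.* Say that a run *succeeds* if it outputs a feasible subset of $I$ with more than $r$ elements. Let $\sigma(\mathcal F,a)$ be the probability of success with string $a$. Fix $a$, draw $\mathcal F$, and make $L$ runs with independent present sets and coins.

We reveal the sets $A_j$ gradually. Call a query *fresh* if it has more than $r$ elements and lies in no revealed set. When a fresh query is feasible, reveal the least $j$ for which $A_j$ contains it, together with $A_j$.

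Given the history, each unrevealed $A_j$ is uniform, subject to not containing certain earlier fresh queries. This condition has probability at least $1-L^2s^{-r}\ge1/2$. Hence a fresh query is feasible with conditional probability at most $2Ts^{-r}\le2e^{-K}$.

A successful run either makes a feasible fresh query, or has $|A_j\cap I|>r$ for one of the at most $L^2$ sets revealed in earlier runs. Since $Kp/r\to0$, for a fixed $A_j$ we have

$$\Pr[|A_j\cap I|>r]\le(eKp/r)^r\le e^{-r}.$$

Whatever happened earlier, a run therefore succeeds with probability at most

$$\beta=2Le^{-K}+L^2e^{-r}=o(1/K).$$

All $L$ runs succeed with probability $\mathbb E_{\mathcal F}\,\sigma(\mathcal F,a)^L\le\beta^L$. Consequently,

$$\mathbb E_{\mathcal F}\max_a\sigma(\mathcal F,a)\le\Bigl(\sum_a\mathbb E_{\mathcal F}\,\sigma(\mathcal F,a)^L\Bigr)^{1/L}\le2\beta .$$

So some $\mathcal F$ has both $R=(1-o(1))K$ and $\max_a\sigma(\mathcal F,a)\le4\beta$. On this system the expected output is at most $r+4\beta K\le r+1$. Finally, $K/(r+1)=(1-\varepsilon/2+o(1))\ln n/\ln\ln n$. ∎

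### 5.2 In graphs

A polynomial-time strategy can read the whole graph, so a lower bound for PIS needs a complexity assumption. The a priori solution acts as a hint that depends on the instance, and this leads to an assumption about nondeterministic computation.

**Hypothesis H.** *There is no constant $c$ such that, for every $k$, the graphs of order $N$ having no $k$-clique are recognized by nondeterministic circuits of size $O_k(N^c)$.*

This is the parameterized analogue of $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. Uniform statements of this kind are the subject of parameterized proof complexity [7]. The hypothesis asks only that the exponent be unbounded in $k$, with no requirement on its rate of growth.

**Theorem 4.** *Assume hypothesis H. Let $\mathtt U$ be a polynomial-time, possibly randomized, modification strategy for PIS, and let $\varepsilon>0$.*

1. *There are instances of arbitrarily large order $n$, with identical vertex probabilities, on which $\rho(\mathtt U)\ge(\ln n)^{1-\varepsilon}$.*
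2. *For every rational $p\in(0,1)$, there are arbitrarily large graphs on which, with all probabilities equal to $p$, every a priori solution $S$ has $E^{\mathtt U}_S\le(p+\varepsilon)R$.*

Part 2 is tight: with a maximum independent set as a priori solution, $\mathtt{U1}$ has functional $p\,\alpha(V)\ge pR$.

The proof combines many instances of $k$-clique into one graph, in such a way that the present set dictates which of them has to be solved. We first need a reduction in which large independent sets are rigid. By a *$(k,N)$-graph* we mean a $k$-partite graph on $k$ fixed classes of $N$ vertices.

**Proposition 3.** *For all $k,d\ge2$ there is an integer $q_0\ge\max\{k,4\}$ with the following property. Let $N$ be large, and let $q\ge q_0$ be a power of $q_0$ with $K:=q^d\le\ln N$. To every $(k,N)$-graph $X$ one can associate a graph $H(X)$, on a fixed set of at most $N^{4d+3}$ vertices, such that:*

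- *every $k$-clique $z$ of $X$ gives an independent set $S_z$ of $H(X)$ of size $K$;*
- *every independent set of $H(X)$ with more than $q$ vertices is contained in some $S_z$;*
- *$H(X)$ is computed from $X$ by a circuit of size $N^{O(d)}$, the exponent being independent of $k$.*

The construction is essentially that of Chen, Laekhanukit and Zheng [5]. We need $q$ to grow with $N$ in controlled steps, and we need containment in $S_z$ rather than just the existence of $z$. We therefore give a full proof in appendix A.

The next lemma is the main step. Its hybrid argument is in the spirit of Amir, Beigel and Gasarch [2] and of Drucker [8]. Its last step is isolation in the manner of Valiant and Vazirani [13].

**Lemma 2.** *Assume hypothesis H, and fix a polynomial-time strategy $\mathtt U$ and $d\ge2$. Suppose that, for every $k\ge2$ and all large $N$, we are given $q$ and $K$ as in proposition 3, a rational $p$ with $O(\log N)$ bits, and $t\ge q$, such that*

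$$p^K\ge N^{-1/2},\qquad\Pr[\mathrm{Bin}(K,p)>t]\le(\ln N)^{-4}.\tag{8}$$

*Then, for some $k$ and infinitely many $N$, there is a graph of order $n\in[N,N^{4d+4}]$ on which, with all probabilities equal to $p$,*

$$R\ge(1-e^{-\sqrt N/3})K\qquad\text{and}\qquad E^{\mathtt U}_S\le t+1\ \text{ for every }S.$$

**Proof.** Call a $(k,N)$-graph *negative* if it has no $k$-clique, and *positive* if it has exactly one. For a tuple $\mathbf X=(X_1,\dots,X_N)$ of $(k,N)$-graphs, let $G(\mathbf X)$ consist of disjoint copies of $H(X_1),\dots,H(X_N)$, with all edges between different copies. Its order $n$ lies in $[N,N^{4d+4}]$. Each of its independent sets lies in one copy and has at most $K$ vertices.

Call $\mathbf X$ *good* if every entry is positive or negative and at least $N/3$ entries are positive. For a positive $X_j$, write $S_j$ for the unique independent set of size $K$ in copy $j$. The sets $S_j$ are disjoint, and each is entirely present with probability $p^K$. So (8) gives the required bound on $R$ for every good tuple.

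Suppose that the lemma fails. Then, for every $k$ and all large $N$, every good tuple has an a priori solution $S$ with $E^{\mathtt U}_S>t+1$. We derive circuits contradicting hypothesis H. Below, *small* means of size $O_k(N^c)$, for some $c$ depending only on $d$ and $\mathtt U$. We stop $\mathtt U$ after its polynomial time bound on all inputs.

*Step 1: one a priori solution solves many entries.* Put $b=\lceil K\log_2(n+1)\rceil+4=O(\ln^2N)$. Let $\omega$ be a list of $20Kb$ independent runs, each consisting of a present set and coins for $\mathtt U$. Its distribution does not depend on $\mathbf X$.

For a vertex set $S$, let $J(\mathbf X,S,\omega)$ be the set of indices $j$ such that, in some run, $\mathtt U$ outputs an independent set of more than $q$ vertices in copy $j$. By proposition 3, this set never contains the index of a negative entry.

Let $\mathbf X$ be good, and let $E^{\mathtt U}_S>t+1$. Since outputs have at most $K$ vertices, each run outputs more than $t$ vertices with probability at least $1/K$. Such an output is contained in $S_j\cap I$ for some positive $X_j$.

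Suppose that fewer than $b$ indices have been collected so far. By (8), the probability that one of them has $|S_j\cap I|>t$ in the next run is at most $b(\ln N)^{-4}\le1/(2K)$. The next run therefore yields a new index with probability at least $1/(2K)$. The expected number of runs needed to collect $b$ indices is at most $2Kb$, and Markov's inequality gives

$$\Pr_\omega\bigl[\,|J(\mathbf X,S,\omega)|\ge b\,\bigr]\ge0.9.\tag{9}$$

*Step 2: a weak test for negative graphs.* For $y\in\{0,1\}^N$, let $\mathcal A(\mathbf X,y,\omega)$ be the following statement:

> There is a set $S$ of at most $K$ vertices such that $|J(\mathbf X,S,\omega)|\ge b$ and $y_j=1$ for all $j\in J(\mathbf X,S,\omega)$.

A small nondeterministic circuit verifies $\mathcal A$, by guessing $S$ and simulating the runs.

Let $\mathcal D_0$ and $\mathcal D_1$ be any distributions on negative and positive graphs, respectively. For $0\le i\le N$, consider the following experiment. Draw $y$ uniformly, and draw $\omega$. Then draw the $X_j$ independently, from $\mathcal D_1$ if $j\le i$ and from $\mathcal D_{y_j}$ if $j>i$. Let $\pi_i$ be the probability of $\mathcal A$.

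For $i=0$, the tuple is good with probability $1-o(1)$, and the condition on $y$ holds automatically. So $\pi_0\ge0.8$ by (9).

For $i=N$, the vector $y$ is independent of $(\mathbf X,\omega)$. Each $S$ then satisfies the conditions with probability at most $2^{-b}$. Hence $\pi_N\le(n+1)^K2^{-b}\le1/16$.

It follows that $\pi_{i-1}-\pi_i\ge1/(2N)$ for some $i$. These two experiments differ only in the law of $X_i$, and only when $y_i=0$. By averaging, we can fix $y$, $\omega$ and the other entries, obtaining a small nondeterministic circuit $C$ with

$$\Pr_{X\sim\mathcal D_0}[C\text{ accepts }X]-\Pr_{X\sim\mathcal D_1}[C\text{ accepts }X]\ge\frac1{2N}.\tag{10}$$

*Step 3: an exact test for negative graphs.* Consider the finite zero-sum game in which one player picks a nondeterministic circuit within the size bound of step 2, and the other picks a pair $(X^0,X^1)$ of a negative and a positive graph. The payoff is $C(X^0)-C(X^1)$.

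The expected payoff against a distribution on pairs depends only on its two marginals. By (10) and the minimax theorem, there is a distribution on circuits under which the acceptance probability of every negative graph exceeds that of every positive graph by at least $1/(2N)$.

There are at most $2^{(kN)^2}$ graphs. By Hoeffding's inequality, some sample of $O_k(N^4)$ circuits approximates all the acceptance probabilities within $1/(8N)$. Accept when the number of accepting circuits in the sample reaches a suitable threshold. A threshold is monotone, so this defines a small nondeterministic circuit $C^*$. It accepts all negative graphs and rejects all positive ones.

*Step 4: removing uniqueness.* Let $X$ have a $k$-clique. For each class in turn, choose $j$ uniformly in $\{1,\dots,\lceil\log_2N\rceil+1\}$ and keep each vertex of the class independently with probability $2^{-j}$. Delete all edges at the other vertices of the class.

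Suppose that $u\ge1$ vertices of the class lay in $k$-cliques before this operation. One value of $j$ satisfies $1/4<u2^{-j}\le1/2$. For this value, exactly one of the $u$ vertices is kept with probability at least $1/8$. So the final graph is positive with probability at least $(8\lceil\log_2N\rceil+8)^{-k}$.

By a union bound, there is a fixed list of $O_k(N^3)$ deletion patterns such that every $X$ with a $k$-clique becomes positive under one of them. A negative graph stays negative under all of them. The conjunction of $C^*$ over this list thus recognizes exactly the $(k,N)$-graphs with no $k$-clique.

An arbitrary graph of order $N$ reduces to a $(k,N)$-graph by taking $k$ copies of its vertex set and joining copies of adjacent vertices in different classes. We have obtained small circuits for every $k$, contrary to hypothesis H. ∎

**Proof of theorem 4.** For part 1, fix $d\ge2$ with $d>1/\varepsilon$. Let $q$ be the largest power of $q_0$ with $q^d\le\ln N/(5\ln\ln N)$. Put $p=\lceil\ln N\rceil^{-2}$ and $t=q$. For large $N$ we have $p^K\ge N^{-1/2}$ and

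$$\Pr[\mathrm{Bin}(K,p)>q]\le(Kp)^q\le(\ln N)^{-4}.$$

For fixed $k$ and $d$, we have $K=\Theta(\ln N/\ln\ln N)$ and $\ln n=\Theta(\ln N)$. Lemma 2 gives instances with

$$\rho(\mathtt U)\ge(1-o(1))\frac{q^d}{q+1}=(\ln n)^{1-1/d-o(1)},$$

which exceeds $(\ln n)^{1-\varepsilon}$ for large $N$.

For part 2, take $d=2$, and let $q$ be the largest power of $q_0$ with $q^2\le\ln N/(1+2\ln(1/p))$. Put $t=(p+\varepsilon/2)K$. Then $K=\Theta(\ln N)$, $p^K\ge N^{-1/2}$, and $t\ge q$ for large $N$. Hoeffding's inequality bounds the binomial tail by $e^{-\varepsilon^2K/2}=N^{-\Omega(1)}$, so (8) holds. Lemma 2 gives instances with

$$\frac{E^{\mathtt U}_S}{R}\le\frac{(p+\varepsilon/2)K+1}{(1-o(1))K}\le p+\varepsilon$$

for every $S$. ∎

## 6 Conclusions

One independent set, computed in advance, reduces the loss of polynomial-time computation on random induced subgraphs from polynomial to logarithmic. Table 1 collects the worst-case prices. The lower bounds concern every a priori solution, maximal or not.

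**Table 1: Worst-case prices with respect to reoptimization.**

| Setting | Upper bound | Lower bound |
|---|---|---|
| Graphs, $\mathtt{U1}$ to $\mathtt{U5}$ | | $\Omega(n^{1/3})$ |
| Hereditary systems, oracle schemes (a) | $(1+o(1))\frac{\ln n}{\ln\ln n}$, by $\mathtt{U7}$ | $(1-o(1))\frac{\ln n}{\ln\ln n}$ |
| Graphs, polynomial time | $(1+o(1))\frac{\ln n}{\ln\ln n}$, by $\mathtt{U7}$ | $(\ln n)^{1-\varepsilon}$ (b) |
| Graphs, polynomial time, maximal $S$ | $O(\log^2n)$, by $\mathtt{U8}$ | $(\ln n)^{1-\varepsilon}$ (b) |
| Graphs, polynomial time, constant rational $p$ | $1/p$, by $\mathtt{U1}$ | $1/(p+\varepsilon)$ (b) |

(a) With $2^{n^{o(1)}}$ bits and queries. (b) Under hypothesis H, for every $\varepsilon>0$.

Three questions remain open. The first is to close the factor $(\log n)^{o(1)}$ between the bounds for graphs. The second is whether maximal a priori solutions can match the bound of theorem 2. The third is to determine the price when the elements have weights.

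## A Proof of proposition 3

The code of section A.1 and the consistency test of section A.2 are due to Chen, Laekhanukit and Zheng [5].

### A.1 Recovering a pair of classes from two sites

Let $e$ and $f$ range over the pairs $\{i<j\}$ of classes. Choose distinct primes $\ell_e\ge d$, and put $\ell=\prod_e\ell_e$ and $q_0=2^\ell$. Then $q_0\ge\max\{k,4\}$. Let $q$ be a power of $q_0$. The field $\mathbb F_q$ contains each field $\mathbb F_{2^{\ell_e}}$.

Let $\sigma_e$ be the automorphism $a\mapsto a^{2^{\ell/\ell_e}}$ of $\mathbb F_q$. For $f\ne e$, the map $\sigma_f$ fixes $\mathbb F_{2^{\ell_e}}$ pointwise, since $\ell_e$ divides $\ell/\ell_f$. The map $\sigma_e$ generates the Galois group of $\mathbb F_{2^{\ell_e}}$ over $\mathbb F_2$, since $\ell_e$ is prime to $\ell/\ell_e$. Fix $a_e\in\mathbb F_{2^{\ell_e}}\setminus\mathbb F_2$. Its orbit under $\sigma_e$ has $\ell_e\ge d$ elements.

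A *site* is a vector $x=(x_0,\dots,x_{d-1})\in\mathbb F_q^d$, so there are $K$ sites. Say that $\beta\in\mathbb F_q^d$ *recovers $e$ from the sites $x,y$* if

$$\sum_{u=0}^{d-1}\beta_u\,\sigma_f(x_u-y_u)=\begin{cases}1&\text{if }f=e,\\0&\text{if }f\ne e.\end{cases}$$

**Lemma 3** ([5]). *For every set of more than $q$ sites and every $e$, some $\beta$ recovers $e$ from two sites of the set.*

**Proof.** By the pigeonhole principle, the set contains distinct sites $x,y$ for which the nonzero polynomial $h(Z)=\sum_u(x_u-y_u)Z^u$ vanishes at $a_e$. As $h$ has fewer than $d$ roots, it does not vanish on the whole orbit of $a_e$. So the orbit contains an element $a$ with $h(a)=0$ and $h(\sigma_e^{-1}(a))\ne0$. Now

$$\sum_ua^u\sigma_f(x_u-y_u)=\sigma_f\bigl(h(\sigma_f^{-1}(a))\bigr).$$

This is zero for $f\ne e$ and nonzero for $f=e$. A multiple of $(1,a,\dots,a^{d-1})$ therefore recovers $e$. ∎

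For a tuple $z=(z_1,\dots,z_k)$ of elements of an $\mathbb F_q$-vector space, define

$$\Phi_x(z)=\Bigl(\sum_{e=\{i<j\}}\sigma_e(x_u)\,(z_i,z_j)\Bigr)_{0\le u<d}.$$

This map is linear in $z$. If $\beta$ recovers $e=\{i<j\}$ from $x,y$, then

$$\sum_u\beta_u\bigl(\Phi_x(z)-\Phi_y(z)\bigr)_u=(z_i,z_j).\tag{A.1}$$

### A.2 Constructing $H(X)$

Since $q^d\le\ln N$ and $N$ is large, there is an extension field $\mathbb K$ of $\mathbb F_q$ with

$$K\le N^{1/k}\le|\mathbb K|\le N^{2/k}.$$

Let $\mathcal P$ be the space of polynomials over $\mathbb K$ of degree less than $k$. Then $N\le|\mathcal P|\le N^2$. Name the vertices of each class of $X$ by distinct elements of $\mathcal P$, and assign distinct elements $\tau_x\in\mathbb K$ to the sites.

The vertices of $H(X)$ are the triples $(x,g,c)$, where $x$ is a site, $g\in\mathbb K^k$ and $c\in(\mathcal P^2)^d$. There are at most $KN^{4d+2}\le N^{4d+3}$ of them. Two vertices $(x,g_x,c_x)$ and $(y,g_y,c_y)$ are *non-adjacent* exactly when $x\ne y$ and both of the following hold.

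- **(a)** $c_w(\tau_{w'})=\Phi_w(g_{w'})$ for all $w,w'\in\{x,y\}$.
- **(b)** Whenever $\beta$ recovers $e=\{i<j\}$ from $x,y$, the pair $\sum_u\beta_u(c_x-c_y)_u$ names an edge of $X$ between classes $i$ and $j$.

Each non-adjacency is either a constant or a conjunction of at most $k^2K$ entries of the adjacency matrix of $X$. This gives the bound on the circuit size.

For a $k$-clique $z\in\mathcal P^k$ of $X$, let

$$S_z=\{(x,\,z(\tau_x),\,\Phi_x(z)):x\in\mathbb F_q^d\}.$$

Condition (a) holds within $S_z$ because $\Phi_x$ commutes with evaluation. Condition (b) holds by (A.1). So $S_z$ is an independent set of size $K$.

### A.3 Determining the large independent sets

Consider an independent set with more than $q$ vertices. Its vertices have distinct sites, so we can write it as $\{(x,g_x,c_x):x\in\Sigma\}$ with $|\Sigma|>q\ge k$. Choose $k$ sites of $\Sigma$. By interpolation, there is $z\in\mathcal P^k$ with $z(\tau_y)=g_y$ at each chosen site $y$.

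For any $x\in\Sigma$, condition (a) shows that $c_x$ and $\Phi_x(z)$ agree at the $k$ corresponding points $\tau_y$. Their components have degree less than $k$, so $c_x=\Phi_x(z)$.

By lemma 3, identity (A.1) and condition (b), every pair $(z_i,z_j)$ names an edge of $X$. Thus $z$ is a $k$-clique.

Finally, let $y$ be any site of $\Sigma$. For all $x\in\Sigma$, condition (a) gives

$$\Phi_x\bigl(g_y-z(\tau_y)\bigr)=c_x(\tau_y)-\Phi_x(z)(\tau_y)=0.$$

By lemma 3 and (A.1), every coordinate of $g_y-z(\tau_y)$ vanishes. The independent set is therefore contained in $S_z$. ∎
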